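# Sharp Minimax Rates for Learning Holomorphic Operators in Uniform and Mean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a holomorphic operator between Hilbert spaces, with input decay $s>1$ and output regularity $t>0$, under random design and in Gaussian white noise. Hoang, Wang and Zech determined the $L^2$ minimax rate up to a factor $n^{\pm\tau}$ and left a polynomial gap for the supremum norm. We show that the minimax error in the supremum norm has exact order $n^{-(s-1)/(2s)}+n^{-t/(2t+1)}$. For $t<s-1/2$ we remove the factor $n^{\pm\tau}$, for every $L^q$-loss with $q<\infty$. For $t\ge s-1/2$ we prove that it cannot be removed: the risk contains a factor $\exp(\Theta((\log n)^{s/(2s-1)}))$, which is absent for affine operators. For $q\le2$ and the standard holomorphy domains, we find the exact constant in this exponential. All upper bounds are attained by projection estimators.

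**Keywords:** operator learning, holomorphic operators, minimax estimation, supremum norm, random polynomials

## 1 Introduction

Solution operators of many parametric partial differential equations depend holomorphically on their input. This makes it possible to learn them at algebraic rates, although they have infinitely many variables.

Let $\mathcal X,\mathcal Y$ be infinite-dimensional separable Hilbert spaces, let $\gamma$ be a probability measure on $\mathcal X$, and let $G:\mathcal X\to\mathcal Y$ be unknown. In the *random-design model* one observes
$$X_i\overset{\rm iid}{\sim}\gamma,\qquad Y_i=G(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent Gaussian white noises $\varepsilon_i$ on $\mathcal Y$. In the *operator white noise model* one observes
$$\mathbb Y=G+\sigma n^{-1/2}\mathbb W,\tag{1.2}$$
with a Gaussian white noise $\mathbb W$ on $L^2(\gamma,\mathcal Y)$. In either model, the squared minimax risk over a class $\mathcal M$ is
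$$\mathcal R_q(\mathcal M)=\inf_{\widehat G}\sup_{G\in\mathcal M}\mathbb E_G\|\widehat G-G\|_{L^q}^2,\qquad 1\le q\le\infty .$$

Hoang, Wang and Zech [12] introduced a class $\mathcal H^{s,t}$ of holomorphic operators, recalled in Section 2. Put $\kappa_2=\min\{s-1/2,t\}$ and $\kappa_\infty=\min\{s-1,t\}$. Their Theorem 1.1 states that, for every $\tau>0$,
$$n^{-\frac{2\kappa_2}{2\kappa_2+1}-\tau}\lesssim\mathcal R_2(\mathcal H^{s,t})\lesssim n^{-\frac{2\kappa_2}{2\kappa_2+1}+\tau},\tag{1.3}$$
$$n^{-\frac{\kappa_\infty}{2\kappa_2+1}-\tau}\lesssim\inf_{\widehat G}\sup_{G\in\mathcal H^{s,t}}\mathbb E_G\|\widehat G-G\|_{L^\infty}\lesssim n^{-\frac{\kappa_\infty}{2\kappa_\infty+3}+\tau}.\tag{1.4}$$
Both lower bounds come from the subclass $\mathcal H^{s,t}_{\rm lin}$ of affine operators. The exponents in (1.4) never agree. We therefore ask:

> What is the minimax rate in the supremum norm? Is the loss $\tau$ necessary, and are nonlinear operators harder to learn than affine ones?

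### 1.1 Main Results

The holomorphy domain enters our result through two radii $0<r_-\le r_+<\infty$, which measure its width in remote coordinates (Definition 2.2). They coincide for $\ell^1$-neighbourhoods of the input set and for the usual unions of Bernstein polyellipses. Set
$$\beta=\max_{x>0}\frac{\log(1+x^2)}{x}=0.8047\ldots,\qquad A(r)=\frac{2}{\sqrt3\,\beta r},\qquad \Xi(r)=\frac{2s-1}{s}\left(\frac{A(r)}{(2s)^s}\right)^{\frac1{2s-1}} .$$

**Theorem 1.1.** *Let $s>1$ and $t,\sigma>0$. The following statements hold in both models (1.1) and (1.2), as $n\to\infty$.*

*(i) For the supremum norm,*
$$\mathcal R_\infty(\mathcal H^{s,t})\simeq\mathcal R_\infty(\mathcal H^{s,t}_{\rm lin})\simeq n^{-\frac{2\kappa}{2\kappa+1}},\qquad\kappa=\min\Big\{\frac{s-1}2,\,t\Big\}.$$

*(ii) If $1\le q<\infty$ and $t<s-1/2$, then*
$$\mathcal R_q(\mathcal H^{s,t})\simeq\mathcal R_q(\mathcal H^{s,t}_{\rm lin})\simeq n^{-\frac{2t}{2t+1}}.$$

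*(iii) If $1\le q<\infty$ and $t\ge s-1/2$, then*
$$\mathcal R_q(\mathcal H^{s,t})=n^{-\frac{2s-1}{2s}}\exp\Big(\Xi_{n,q}\,(\log n)^{\frac s{2s-1}}\Big),$$
*where $\Xi(r_+)\le\liminf_n\Xi_{n,q}\le\limsup_n\Xi_{n,q}<\infty$. For $q\le2$ we also have $\limsup_n\Xi_{n,q}\le\Xi(r_-)$, so that $\Xi_{n,q}\to\Xi(r)$ if $r_-=r_+=r$.*

*(iv) In the setting of (iii), $\mathcal R_q(\mathcal H^{s,t}_{\rm lin})$ has order $n^{-\frac{2s-1}{2s}}$ if $t>s-1/2$, and order $n^{-\frac{2s-1}{2s}}\log n$ if $t=s-1/2$.*

The lower bounds hold with probability at least $1/2$. Hence the expected unsquared error obeys the square roots of these rates.

**The supremum norm.** Part (i) closes the gap in (1.4), with no logarithmic factor. It improves the upper bound by a power of $n$ for all $s,t$, since $\kappa\ge\kappa_\infty/2$. It also improves the lower bound by a power of $n$ whenever $(s-1)/2<t<s-1/2$. For $s=3$ and $t=2$, (1.4) places the exponent between $2/7$ and $2/5$, and its true value is $1/3$. The proof groups the Legendre coefficients by their last active variable.

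**Mean norms.** Parts (ii) and (iii) show that the upper bound in (1.3) holds with $\tau=0$ exactly when $t<s-1/2$. Otherwise $n^\tau$ cannot be replaced by any power of $\log n$, and affine operators are not least favourable. Our lower bound then uses random multilinear polynomials whose degree has order $(\log n)^{s/(2s-1)}$. The matching upper bound comes from averaging Parseval's identity over random polydiscs.

### 1.2 Related Literature

**Approximation of holomorphic maps.** Summability of polynomial chaos coefficients goes back to Cohen, DeVore and Schwab [8, 9] and Chkifa, Cohen and Schwab [7]. Herrmann, Schwab and Zech [11] apply it to operator surrogates. Adcock, Dexter and Moraga [1] give lower bounds for noiseless recovery. Bonito et al. [4] relate polynomial approximation to counting multiplicative partitions, and a similar count appears in Section 3.3. Li and Zhang [16] show that a quadratic map can increase Kolmogorov widths by a logarithmic factor, so an arbitrarily small loss in the exponent is unavoidable in that problem too.

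**Statistical operator learning.** The closest work is [12], whose class, models and projection estimators we adopt. Reinhardt, Wang and Zech [18] proved the random-design $L^2$ upper bound, and the survey [5] asks for sharp bounds. Reinhardt and Zech [19] obtain rates for Bayesian estimators that are optimal up to logarithms over coefficient hyperrectangles. Lipschitz operators are treated in [2]. For linear operators, multilevel and blockwise estimators attain minimax rates in Hilbert–Schmidt norms [13] and Sobolev operator norms [6]. To our knowledge, neither the rate in (i) nor the correction in (iii) was known.

**Probabilistic tools.** Our bounds for random polynomials follow the Kahane–Salem–Zygmund method [14]; see Bayart [3] for $\ell^p$-balls. To retain the exact exponential dependence on the degree, we combine it with Maurey's empirical method [17]. We also use Talagrand's convex concentration inequality [15] and the small-ball form of Fano's inequality [10].

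### 1.3 Notation

Constants in $\lesssim$ and $\simeq$ may depend on $q$, $\sigma$ and the data defining the class, but not on $n$ or $G$. We write $\|\cdot\|_{L^q}$ for the norm of $L^q(\gamma,\mathcal Y)$, with the supremum over $\operatorname{supp}\gamma$ when $q=\infty$.

The set of finitely supported multi-indices is $\mathcal F$, and $e_j$ is the $j$-th unit sequence. We use $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $z^\alpha=\prod_jz_j^{\alpha_j}$. For a finite set $S$, put $z^S=\prod_{j\in S}z_j$. Finally, $(k)_m=k(k-1)\cdots(k-m+1)$.

## 2 The Holomorphy Class and Its Legendre Coefficients

### 2.1 Definition of $\mathcal H^{s,t}$

Fix Riesz bases $(\psi_j)$ of $\mathcal X$ and $(\phi_k)$ of $\mathcal Y$. Let $(\widetilde\phi_k)$ be the dual basis and $D_\Phi$ the upper Riesz constant of $(\phi_k)$. We identify $\sum_jz_j\psi_j\in\mathcal X_{\mathbb C}$ with the sequence $z$. The space $\mathcal Y^t$ has norm $\|y\|_t^2=\sum_kk^{2t}|\langle y,\widetilde\phi_k\rangle|^2$.

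Let $b_j=j^{-s}$, $Q=[-1,1]^{\mathbb N}$ and $\sigma_s(c)=(b_jc_j)_j$. As in [12], the design measure is $\gamma=(\sigma_s)_\#\pi$, where $\pi$ is the uniform product measure on $Q$. We identify functions on $\sigma_s(Q)$ with functions of $c\in Q$.

**Definition 2.1** ([12, Definition 2.2]). Fix $L>0$ and sets $\sigma_s(Q)\subset\mathcal D\subset\mathcal O\subset\mathcal X_{\mathbb C}$, where $\mathcal O$ is open in $\mathcal X_{\mathbb C}$ and $\mathcal D$ is open and bounded in complex $\ell^1$. The class $\mathcal H^{s,t}$ consists of the maps $G:\sigma_s(Q)\to\mathcal Y$ that extend holomorphically to $\mathcal O$ with $\sup_{z\in\mathcal D}\|G(z)\|_t\le L$.

On $\mathcal D$, such a map is also holomorphic with values in $\mathcal Y^t_{\mathbb C}$, because it is bounded there and has holomorphic coordinates.

**Definition 2.2** (Tail radii). Let $B_J(r)=\{z:\|z\|_{\ell^1}\le r,\ z_j=0\text{ for }j\le J\}$. Set
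$$r_-=\sup\{r:\ \sigma_s(Q)+B_0(\eta)+B_J(r)\subset\mathcal D\text{ for some }\eta>0,\ J\in\mathbb N\},$$
$$r_+=\lim_{J\to\infty}\ \sup_{z\in\mathcal D}\sum_{j>J}|z_j|.$$

Since $\sigma_s(Q)$ is compact in $\ell^1$ and $\mathcal D$ is open and bounded, $0<r_-\le r_+<\infty$.

**Remark 2.3.** For the open $\ell^1$-neighbourhood of $\sigma_s(Q)$ of radius $r$, we have $r_-=r_+=r$.

Next let $\mathcal E_\varrho$ denote the closed Bernstein ellipse, and put $\varrho^*(c)=\inf\{\varrho>1:c\in\mathcal E_\varrho\}$. The union of the $(b,r)$-admissible polyellipses corresponds to
$$\mathcal D=\Big\{z:\sum_jb_j\big(\varrho^*(z_j/b_j)-1\big)<r\Big\},$$
see [12, Appendix A.3]. Here $r_-=r_+=r/2$. To see this, use $2|c|-2\le\varrho^*(c)-1\le2|c|$ for $j>J$ and the continuity of $\varrho^*$ for $j\le J$.

### 2.2 Coefficient Bounds

Let $(L_\nu)_{\nu\in\mathcal F}$ be the orthonormal Legendre basis of $L^2(\pi)$. It satisfies $\|L_\nu\|_\infty^2\le w_\nu:=\prod_j(1+2\nu_j)$. Put
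$$g_\nu=\int_QG(\sigma_s(c))L_\nu(c)\,d\pi(c),\qquad g_{\nu,k}=\langle g_\nu,\widetilde\phi_k\rangle .$$
The following two propositions are proved in Appendix A. The first is a variant of the classical estimates in [7, 9]. In addition to summability, we need the second bound in (2.1) and the growth as $p\downarrow1/s$.

**Proposition 2.4.** *There are numbers $a_\nu\in(0,1]$ such that, for all $G\in\mathcal H^{s,t}$, $\nu\in\mathcal F$ and $j\in\mathbb N$,*
$$\|g_\nu\|_t\lesssim a_\nu,\qquad\|g_{\nu+e_j}\|_t\lesssim j^{-s}a_\nu.\tag{2.1}$$
*For every $\theta\ge0$ and $p>1/s$, the sum $\sum_\nu w_\nu^\theta a_\nu^p$ is finite. If $p=(1+\delta)/s$ with $\delta$ sufficiently small, it is at most $\exp(C_\theta\delta^{-s/(s-1)})$.*

In particular, the Legendre series of $G$ converges absolutely and uniformly. Its sum is $G$, since both functions are continuous and they agree almost everywhere.

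For the exact constant we use a bound on all coefficients jointly.

**Proposition 2.5.** *Let $0<r<r_-$ and $p=(1+\delta)/s$. For all small $\delta>0$ there are positive numbers $d_\nu$ and $\Sigma_\delta$ such that*
$$\sum_\nu d_\nu^p\le\Sigma_\delta,\qquad\sup_{G\in\mathcal H^{s,t}}\sum_\nu d_\nu^{p-2}\|g_\nu\|_t^2\le\Sigma_\delta,$$
*and, as $\delta\to0$,*
$$\log\Sigma_\delta\le\Big(\frac{s-1}{s}A(r)^{\frac1{s-1}}+o(1)\Big)\delta^{-\frac s{s-1}}.$$

## 3 Information-Theoretic Lower Bounds

### 3.1 A Bound for Random Signs

In both models, $\operatorname{KL}(\mathbb P_G,\mathbb P_0)=n\|G\|_{L^2}^2/(2\sigma^2)$; see [12, Section 4.1 and Appendix C].

Let $\omega$ be uniform on $\{-1,1\}^N$. If $f:\mathbb R^N\to\mathbb R$ is convex and $1$-Lipschitz, Talagrand's inequality [15, Corollary 4.10] gives
$$\mathbb P(|f(\omega)-\operatorname{med}f|\ge x)\le4e^{-x^2/16}.\tag{3.1}$$
We also use Khintchine's inequality in a Hilbert space, $\mathbb E\|\sum_i\omega_iy_i\|\ge(\frac13\sum_i\|y_i\|^2)^{1/2}$.

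**Lemma 3.1.** *Let $x\mapsto F_x$ be a linear map on $\mathbb R^N$ with $\|F_x\|_{L^2}\le|x|_2$ and $\|F_x\|_{L^q}\le\lambda|x|_2$. Suppose that*
$$60\le\Delta\le\lambda^{-1}\mathbb E\|F_\omega\|_{L^q},\qquad0<\epsilon\le\frac{\sigma\Delta}{32\sqrt{nN}},$$
*and that $\epsilon F_\omega\in\mathcal M$ for at least half of all sign vectors. Then every estimator satisfies*
$$\sup_{G\in\mathcal M}\mathbb P_G\big(\|\widehat G-G\|_{L^q}\ge\epsilon\lambda\Delta/2\big)\ge1/2 .$$

*Proof.* For fixed $F\in L^q$, the function $f(x)=\|F_x-F\|_{L^q}/\lambda$ is convex and $1$-Lipschitz. By symmetry and the triangle inequality, $\mathbb Ef(\omega)\ge\Delta$. By (3.1), its mean and median differ by at most $8\sqrt\pi<\Delta/4$. Hence $\mathbb P(f(\omega)\le\Delta/2)\le4e^{-\Delta^2/256}$.

Now draw $\omega$ uniformly from $\{\omega:\epsilon F_\omega\in\mathcal M\}$. Let $P$ be the joint law of $\omega$ and data generated by $\epsilon F_\omega$. Let $P'$ be the joint law when the data are instead drawn independently from $\mathbb P_0$. Then $\operatorname{KL}(P,P')\le\Delta^2/2048$.

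By the first paragraph, the event $\mathcal A=\{\|\widehat G-\epsilon F_\omega\|_{L^q}<\epsilon\lambda\Delta/2\}$ has $P'(\mathcal A)\le8e^{-\Delta^2/256}$. The data processing inequality yields
$$P(\mathcal A)\le\frac{\operatorname{KL}(P,P')+\log2}{\log(1/P'(\mathcal A))}\le\frac{\Delta^2/2048+\log2}{\Delta^2/256-\log8}\le\frac12.\qquad\square$$

All operators constructed below are real polynomials in finitely many coordinates. They are entire, so only their bound on $\mathcal D$ needs checking.

### 3.2 Lower Bounds for Affine Operators

Put $K_j=\lfloor(nj^{-2s})^{1/(2t+1)}\rfloor$. Then
$$N_{\rm lin}:=\sum_jK_j\simeq\begin{cases}n^{1/(2t+1)},&t<s-1/2,\\ n^{1/(2s)}\log n,&t=s-1/2,\\ n^{1/(2s)},&t>s-1/2.\end{cases}\tag{3.2}$$

**Theorem 3.2.** *We have $\mathcal R_1(\mathcal H^{s,t}_{\rm lin})\gtrsim N_{\rm lin}/n$ and $\mathcal R_\infty(\mathcal H^{s,t}_{\rm lin})\gtrsim n^{-2\kappa/(2\kappa+1)}$.*

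*Proof.* Take $N=N_{\rm lin}$ and $F_x(c)=D_\Phi^{-1}\sum_j\sum_{k\le K_j}x_{jk}c_j\phi_k$. Substituting $c_j=j^sz_j$, we see that the $\mathcal Y^t$-norm of $F_\omega$ at $z$ is at most
$$D_\Phi^{-1}\|z\|_{\ell^1}\max_jj^sK_j^{t+1/2}\le D_\Phi^{-1}\sqrt n\,\|z\|_{\ell^1}.$$
Thus $\epsilon F_\omega\in\mathcal H^{s,t}_{\rm lin}$ if $\epsilon$ is a small multiple of $n^{-1/2}$. By Khintchine's inequality,
$$\mathbb E\|F_\omega\|_{L^1}\gtrsim\int\Big(\sum_jK_jc_j^2\Big)^{1/2}d\pi\ge N^{-1/2}\int\sum_jK_jc_j^2\,d\pi=\frac{\sqrt N}3 .$$
Lemma 3.1 with $\lambda=1$ and $\Delta\simeq\sqrt N$ proves the first claim. As $N\ge K_1$, it also gives $\mathcal R_\infty\gtrsim n^{-2t/(2t+1)}$.

Next take $N=\lfloor n^{1/(2s)}\rfloor$ and $F_x(c)=\sum_{j\le N}x_jc_j\phi_1/\|\phi_1\|$. Again $\epsilon F_\omega\in\mathcal H^{s,t}_{\rm lin}$ if $\epsilon$ is a small multiple of $n^{-1/2}$. Now $\|F_\omega\|_{L^\infty}=N$. Lemma 3.1 with $\lambda=\Delta=\sqrt N$ gives $\mathcal R_\infty\gtrsim N^2/n\simeq n^{-(s-1)/s}$. The larger of the two bounds is $n^{-2\kappa/(2\kappa+1)}$. $\square$

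### 3.3 Lower Bounds for Nonlinear Operators

**Lemma 3.3.** *Let $\mathcal S$ be a family of $m$-element subsets of $\{1,\dots,d\}$, and let $|\rho_S|\le1$. For at least half of all sign vectors, $P_\omega(z)=\sum_{S\in\mathcal S}\omega_S\rho_Sz^S$ satisfies*
$$\sup_{\|z\|_{\ell^1}\le1}|P_\omega(z)|\le Cm\sqrt{\log(4md)}\,\Big(\frac{e\beta}{2m}\Big)^m,$$
*with an absolute constant $C$.*

*Proof.* Let $V=\{\zeta e_j:\zeta^{4m}=1,\ j\le d\}$ and $k=m^2$. Let $\mathcal N$ be the set of averages of $k$ elements of $V$, with repetitions allowed. Then $|\mathcal N|\le(4md)^k$.

If $\|z\|_{\ell^1}\le1$, then $z'=\cos(\frac\pi{4m})z$ lies in the convex hull of $V$. Let $\bar Z$ be the average of $k$ independent $V$-valued random vectors with mean $z'$. Each vector has only one nonzero coordinate, so $\mathbb E\bar Z^S=(k)_mk^{-m}(z')^S$. Both $(k)_mk^{-m}$ and $\cos^m(\frac\pi{4m})$ are at least $1/2$. Therefore
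$$\sup_{\|z\|_{\ell^1}\le1}|P_\omega(z)|\le4\max_{z\in\mathcal N}|P_\omega(z)|.$$

For $\|z\|_{\ell^1}\le1$ and $v=2m/\beta$, the definition of $\beta$ gives
$$\sum_{|S|=m}|z^S|^2\le v^{-2m}\prod_j(1+v^2|z_j|^2)\le v^{-2m}e^{\beta v}=\Big(\frac{e\beta}{2m}\Big)^{2m}.$$
By Hoeffding's inequality for the real and imaginary parts, $|P_\omega(z)|$ exceeds $x(e\beta/(2m))^m$ with probability at most $4e^{-x^2/4}$. Take $x^2=4\log(8|\mathcal N|)$ and a union bound over $\mathcal N$. $\square$

**Theorem 3.4.** *For all $t>0$,*
$$\mathcal R_1(\mathcal H^{s,t})\ge n^{-\frac{2s-1}{2s}}\exp\Big((\Xi(r_+)-o(1))(\log n)^{\frac s{2s-1}}\Big).$$

*Proof.* Fix $r>r_+$ and put
$$A=A(r),\qquad\ell=\frac{\log n}{2s},\qquad m=\big\lfloor(A\ell^s)^{\frac1{2s-1}}\big\rfloor,\qquad u=\ell+\frac ms\log\frac{Am}e-2\log\ell .$$
Then $\log\ell=o(m)$, $m\log m=o(\ell)$ and $u/\ell\to1$. Let $\mathcal S$ consist of all $m$-element sets of integers larger than $m^2$ whose product is at most $e^u$. Define
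$$N=|\mathcal S|,\qquad\bar N=\max_{S\in\mathcal S}\sum_{S'\in\mathcal S}2^{|S\cap S'|}\ge N .$$

*Step 1: Counting.* Consider integers $m^2\le i_1\le\dots\le i_m$ with product at most $e^{u-1}$. They determine the set $\{i_1+1,\dots,i_m+m\}$, which lies in $\mathcal S$ because $(1+1/m)^m\le e$. This map is injective. Rounding coordinates down, we get
$$m!\,N\ge\operatorname{vol}\Big\{x\in[m^2,\infty)^m:\prod_lx_l\le e^{u-1}\Big\}\ge e^{u-2}\,\frac{(u-2-2m\log m)^{m-1}}{(m-1)!}.$$
For the last bound, substitute $x_l=m^2e^{y_l}$ and keep only the part where $\prod_lx_l\ge e^{u-2}$.

In the other direction we use Rankin's trick. Every $S'\in\mathcal S$ satisfies $1\le e^{u(1+\delta)}\prod_{j\in S'}j^{-1-\delta}$ for $\delta>0$. Moreover, $\sum_{j>m^2}j^{-1-\delta}\le1/\delta$ and $\sum_{j\in S}j^{-1}\le1/m$. With $\delta=m/u$ this gives
$$\bar N\le\frac{e^{u(1+\delta)}}{m!}\Big(\frac1\delta+\frac1m\Big)^m=\frac{e^{u+m}}{m!}\Big(\frac{u+1}m\Big)^m.$$
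By Stirling's formula, both $\log N$ and $\log\bar N$ therefore equal
$$u+m\log\frac{e^2\ell}{m^2}+o(m)=\ell+\frac{2s-1}sm+\frac ms\log\frac{A\ell^s}{m^{2s-1}}+o(m)=\ell+\frac{2s-1}sm+o(m).\tag{3.3}$$

*Step 2: Membership in the class.* The functions $L_S(c)=3^{m/2}c^S$ are orthonormal. Put $F_x=\sum_{S\in\mathcal S}x_SL_S\,\phi_1/\|\phi_1\|$. In the variable $z$,
$$F_\omega=3^{m/2}e^{su}P_\omega(z)\frac{\phi_1}{\|\phi_1\|},\qquad\text{with }\rho_S=\Big(e^{-u}\prod_{j\in S}j\Big)^s\le1 .$$
For large $n$ we have $\sum_{j>m^2}|z_j|\le r$ on $\mathcal D$. Apply Lemma 3.3 with $d=\lfloor e^u\rfloor$. For at least half of all $\omega$,
$$\sup_{\mathcal D}\|F_\omega\|_t\lesssim m\sqrt u\;e^{su}\Big(\frac e{Am}\Big)^m=m\sqrt u\,\ell^{-2s}\sqrt n=o(\sqrt n).$$
For these $\omega$ and large $n$, we have $\epsilon F_\omega\in\mathcal H^{s,t}$ whenever $0<\epsilon\le\sigma/\sqrt n$.

*Step 3: Size in $L^1$.* The function $U=\sum_SL_S^2$ satisfies
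$$\int U\,d\pi=N,\qquad\int U^2\,d\pi=\sum_{S,S'}(9/5)^{|S\cap S'|}\le N\bar N .$$
Hölder's inequality gives $\int U^{1/2}d\pi\ge N/\sqrt{\bar N}$. By Khintchine's inequality, $\mathbb E\|F_\omega\|_{L^1}\ge\Delta:=N/\sqrt{3\bar N}$, and $\Delta\to\infty$.

Lemma 3.1 applies with $\lambda=1$ and $\epsilon=\sigma\Delta/(32\sqrt{nN})\le\sigma/\sqrt n$. Together with (3.3), it yields
$$\mathcal R_1(\mathcal H^{s,t})\gtrsim\frac{N^3}{n\bar N^2}=\frac1n\exp\Big(\ell+\frac{2s-1}sm+o(m)\Big).$$
Here $e^\ell=n^{1/(2s)}$ and $\frac{2s-1}sm\sim\Xi(r)(\log n)^{s/(2s-1)}$. Let $r\downarrow r_+$. $\square$

## 4 Upper Bounds for Projection Estimators

In the models (1.1) and (1.2), respectively, define
$$\widehat g_{\nu,k}=\frac1n\sum_{i=1}^nL_\nu(\sigma_s^{-1}X_i)\,Y_i(\widetilde\phi_k),\qquad\widehat g_{\nu,k}=\mathbb Y(L_\nu\otimes\widetilde\phi_k).$$
Both are unbiased for $g_{\nu,k}$, with variance at most $(L^2+\sigma^2\|\widetilde\phi_k\|^2)/n\lesssim1/n$. For a finite set $\Lambda\subset\mathcal F\times\mathbb N$, let
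$$\widehat G_\Lambda=\sum_{(\nu,k)\in\Lambda}\widehat g_{\nu,k}L_\nu\phi_k,\qquad G_\Lambda=\sum_{(\nu,k)\in\Lambda}g_{\nu,k}L_\nu\phi_k .$$

### 4.1 The Supremum Norm

**Lemma 4.1.** *Let $\Lambda=\Gamma\times I$ with $|I|=K$. Suppose that every $\nu\in\Gamma$ is supported in $\{1,\dots,d\}$ and has $|\nu|\le D$, where $D\in\mathbb N$. Put $W=\sum_{\nu\in\Gamma}w_\nu$ and $h=d\log(4D)+K\log5$. Then, in both models and for all $G\in\mathcal H^{s,t}$,*
$$\big(\mathbb E\|\widehat G_\Lambda-G_\Lambda\|_{L^\infty}^2\big)^{1/2}\lesssim\sqrt{\frac{Wh}n}+\frac{Wh}n .$$

*Proof.* For $c\in[-1,1]^d$ and a unit vector $v\in\mathbb R^I$, let
$$Z(c,v)=\sum_{(\nu,k)\in\Lambda}(\widehat g_{\nu,k}-g_{\nu,k})L_\nu(c)v_k .$$
The norm in question is at most $D_\Phi\sup_{c,v}|Z(c,v)|$.

We first discretize. At the cost of a factor $2$, restrict $v$ to a $1/2$-net of at most $5^K$ points. After the substitution $c_j=\cos\vartheta_j$, the function $Z(\cdot,v)$ is a trigonometric polynomial of total degree at most $D$. Bernstein's derivative inequality, applied along lines, bounds its Lipschitz constant for the maximum norm by $D$ times its supremum. At the cost of another factor $2$, we may thus restrict each $\vartheta_j$ to the midpoints of $4D$ equal subintervals of $[0,\pi]$. At most $e^h$ pairs $(c,v)$ remain.

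Fix such a pair. Put $f=\sum_{\nu\in\Gamma}L_\nu(c)L_\nu$ and $y=\sum_kv_k\widetilde\phi_k$. Then $\|f\|_{L^2}^2\le W$, $\|f\|_\infty\le W$ and $\|y\|\lesssim1$.

In model (1.2), $Z(c,v)$ is centred Gaussian with variance $\lesssim W/n$. In model (1.1), it is the centred average of the independent variables
$$T_i=f(\sigma_s^{-1}X_i)\big(\langle G(X_i),y\rangle+\sigma\varepsilon_i(y)\big),$$
which satisfy $\mathbb E|T_i|^l\le C^l\,l!\,W^{l-1}$ for $l\ge2$. The Gaussian tail bound and Bernstein's tail bound, respectively, give
$$\mathbb P\Big(|Z(c,v)|>C\big(\sqrt{Wx/n}+Wx/n\big)\Big)\le2e^{-x},\qquad x>0 .$$
Replace $x$ by $h+x$, take a union bound, and integrate. $\square$

**Theorem 4.2.** *There are deterministic finite sets $\Lambda_n$ with*
$$\sup_{G\in\mathcal H^{s,t}}\mathbb E\|\widehat G_{\Lambda_n}-G\|_{L^\infty}^2\lesssim n^{-\frac{2\kappa}{2\kappa+1}} .$$

*Proof.* Since $1+\kappa<s$, we can fix $p$ with $1/s<p<1/(1+\kappa)$.

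*Step 1: Blocks.* Write each $\nu\ne0$ as $\nu=\mu+e_j$, where $j=\max\operatorname{supp}\nu$. Let $J,M,K$ range over $\{1,2,4,\dots\}$, and set
$$\Gamma_{J,M}=\{\nu\neq0:\ J\le j<2J,\ (2M)^{-1}<a_\mu\le M^{-1}\}.$$
Add $\nu=0$ to $\Gamma_{1,1}$. The blocks $\Lambda=\Gamma_{J,M}\times\{K,\dots,2K-1\}$ partition $\mathcal F\times\mathbb N$.

We have $|\nu|\le w_\nu\le3w_\mu$ and $\sum_\mu w_\mu a_\mu^p<\infty$. Hence
$$\sum_{\nu\in\Gamma_{J,M}}w_\nu\lesssim JM^p,\qquad|\nu|\lesssim M^p\quad\text{for }\nu\in\Gamma_{J,M}.\tag{4.1}$$
By (2.1) and (4.1),
$$\|G_\Lambda\|_{L^\infty}\lesssim K^{-t}\sum_{\nu\in\Gamma_{J,M}}w_\nu^{1/2}\|g_\nu\|_t\lesssim J^{1-s}M^{p-1}K^{-t}\le\mathsf b_\Lambda:=J^{-2\kappa}M^{p-1}K^{-\kappa}.$$
Each block involves fewer than $2J$ variables. By Lemma 4.1, its root mean square stochastic error is $\lesssim\mathsf v_\Lambda+\mathsf v_\Lambda^2$, where
$$\mathsf v_\Lambda=V_M\big(J+\sqrt{JK}\big),\qquad V_M^2=M^p\log(2M)/n .$$

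Let $\Lambda_n$ be the union of the blocks with $\mathsf v_\Lambda\le\mathsf b_\Lambda$. As $\mathsf b_\Lambda\le1$, there are finitely many of them, and they satisfy $\mathsf v_\Lambda^2\le\mathsf v_\Lambda$. By Minkowski's inequality,
$$\big(\mathbb E\|\widehat G_{\Lambda_n}-G\|_{L^\infty}^2\big)^{1/2}\lesssim\sum_{J,M,K}\min\{\mathsf b_\Lambda,\mathsf v_\Lambda\}.\tag{4.2}$$

*Step 2: Summation.* For $a>0$, summing two geometric series shows that, uniformly in $U,V>0$,
$$\sum_{x\in\{1,2,4,\dots\}}\min\{Ux^{-a},Vx^{a/(2\kappa)}\}\lesssim(UV^{2\kappa})^{\frac1{2\kappa+1}} .$$
Bound each term in (4.2) by $\min\{\mathsf b_\Lambda,V_MJ\}+\min\{\mathsf b_\Lambda,V_M\sqrt{JK}\}$. Sum the first minimum over $J$, with $a=2\kappa$, and the second over $K$, with $a=\kappa$. Then (4.2) is at most a constant times
$$\sum_M\big(M^{p-1}V_M^{2\kappa}\big)^{\frac1{2\kappa+1}}\Big(\sum_KK^{-\frac\kappa{2\kappa+1}}+\sum_JJ^{-\frac\kappa{2\kappa+1}}\Big).$$
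Finally, $M^{p-1}V_M^{2\kappa}=n^{-\kappa}M^{p(1+\kappa)-1}\log^\kappa(2M)$ and $p(1+\kappa)<1$. All three dyadic sums converge, and the total is $\lesssim n^{-\kappa/(2\kappa+1)}$. $\square$

### 4.2 Mean Norms

We use the following hypercontractive bound, proved in Appendix B.

**Lemma 4.3.** *For $1\le q<\infty$ there is $\theta=\theta(q)\ge0$, with $\theta=0$ for $q\le2$, such that*
$$\Big\|\sum_\nu y_\nu L_\nu\Big\|_{L^q}^2\le\sum_\nu w_\nu^\theta\|y_\nu\|_{\mathcal Y}^2$$
*whenever the right-hand side is finite.*

With this $\theta$, every finite $\Lambda$ satisfies
$$\mathbb E\|\widehat G_\Lambda-G\|_{L^q}^2\lesssim\frac1n\sum_{(\nu,k)\in\Lambda}w_\nu^\theta+\sum_{(\nu,k)\notin\Lambda}w_\nu^\theta g_{\nu,k}^2.\tag{4.3}$$

**Lemma 4.4.** *Let $0<p<2$ and $t\ge1/p-1/2$. Suppose that positive numbers $d_\nu$ satisfy*
$$\sum_\nu w_\nu^\theta d_\nu^p\le\Sigma,\qquad\sum_\nu w_\nu^\theta d_\nu^{p-2}\|g_\nu\|_t^2\le\Sigma\quad\text{for all }G\in\mathcal H^{s,t}.$$
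*Then $\mathcal R_q(\mathcal H^{s,t})\lesssim\Sigma\,n^{p/2-1}$, with a constant independent of $p$.*

*Proof.* Take $\Lambda=\{(\nu,k):k\le(\sqrt n\,d_\nu)^p\}$. The first term in (4.3) is at most $\Sigma n^{p/2-1}$. Outside $\Lambda$ we have $k^{2t}\ge k^{2/p-1}\ge(\sqrt n\,d_\nu)^{2-p}$, so the second term obeys the same bound. $\square$

*Proof of Theorem 1.1.* Since $\mathcal R_q$ increases with $q$ and with the class, all lower bounds follow from Theorems 3.2 and 3.4. Theorem 4.2 completes (i).

For (ii), apply Lemma 4.4 with $p=2/(2t+1)>1/s$ and $d_\nu=a_\nu$. By Proposition 2.4, $\Sigma$ is finite.

For (iii), fix $r<r_-$ and put
$$\ell=\frac{\log n}{2s},\qquad m_*=(A(r)\ell^s)^{\frac1{2s-1}},\qquad\delta=\frac{m_*}\ell,\qquad p=\frac{1+\delta}s .$$
Then $\delta\to0$ and $t\ge s-1/2>1/p-1/2$. Moreover,
$$n^{p/2-1}=n^{-\frac{2s-1}{2s}}e^{m_*},\qquad A(r)^{\frac1{s-1}}\delta^{-\frac s{s-1}}=m_* .$$
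For any $q<\infty$, Lemma 4.4 and Proposition 2.4 give $\mathcal R_q\le n^{-(2s-1)/(2s)}e^{O(m_*)}$. For $q\le2$, we use Proposition 2.5 instead and obtain
$$\mathcal R_q(\mathcal H^{s,t})\le n^{-\frac{2s-1}{2s}}\exp\Big(\Big(1+\frac{s-1}s+o(1)\Big)m_*\Big).$$
Thus $\limsup_n\Xi_{n,q}\le\Xi(r)$. Let $r\uparrow r_-$.

For (iv), an affine $G$ has $g_\nu=0$ for $|\nu|\ge2$, and $\|g_{e_j}\|_t\lesssim j^{-s}$. Retain the indices $(e_j,k)$ with $k\le K_j$ and $(0,k)$ with $k\le K_1$. By (4.3), the risk is at most a constant times
$$\frac{N_{\rm lin}}n+\sum_jj^{-2s}(K_j+1)^{-2t}.$$
A term with $j\le n^{1/(2s)}$ is at most $2K_j/n$. The other terms sum to $O(n^{1/(2s)-1})$. The risk is therefore $\lesssim N_{\rm lin}/n$, and (3.2) applies. $\square$

**Remark 4.5.** For the scalar-valued class of [12, Definition 2.4], Theorem 1.1 holds with the rates of the case $t>s-1/2$. One keeps only $k=1$ in the proofs and replaces $K_j$ by $\min\{K_j,1\}$.

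## 5 Application to Parametric Elliptic PDEs

Consider the solution map $G_0:a\mapsto u$ of $-\nabla\cdot(a\nabla u)=f$ on $\mathbb T^d$, $d\ge2$, in the setting of [12, Section 6]. The inputs have smoothness parameter $\alpha$, and $\mathcal X=H^{s_0}$, $\mathcal Y=H^{t_0}$ with $t_0\in[0,1]$. Let $d/2<s_0<\alpha-d$. By [11, Proposition 3, Step 1], after the shift of the input described there, $G_0\in\mathcal H^{s,t}$ for suitable $L,\mathcal D,\mathcal O$, with
$$s=\frac{\alpha-s_0}d,\qquad0<t<\frac{1+s_0-d/2-t_0}d .$$

Theorem 4.2 suggests balancing $t$ against $(s-1)/2$. If $\alpha>3d/2+2-2t_0$, this leads to $s_0=(\alpha-2+2t_0)/3$. In both models and for every $\tau>0$, we obtain
$$\mathbb E\|\widehat G_{\Lambda_n}-G_0\|_{L^\infty}\lesssim n^{-\frac12+\frac{3d}{4(\alpha+1-t_0)}+\tau}.$$
The loss $\tau$ comes only from the strict inequality for $t$. For $d=2$, $t_0=1$ and $\alpha=6$, the rate is $n^{-1/4+\tau}$, compared with $n^{-1/6+\tau}$ in [12].

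## 6 Conclusion and Further Directions

We determined the minimax risk over $\mathcal H^{s,t}$ up to constants in the supremum norm, and in all $L^q$-norms when $t<s-1/2$. In these cases affine operators are least favourable up to constants. In the remaining case, interactions between a growing number of input variables add a stretched-exponential factor.

We identified the constant in that factor for $q\le2$ and $r_-=r_+$. For $2<q<\infty$, or for domains with $r_-<r_+$, we have only bounded it between two positive numbers. We also do not address lower bounds for the smaller class of operators bounded on all of $\mathcal O$ [12, Remark 2.3].

## A Proofs from Section 2

Throughout this appendix, $\delta>0$ is small, and
$$p=\frac{1+\delta}s<1,\qquad H=\delta^{-\frac s{s-1}},\qquad J=\lceil\sqrt\delta H\rceil,\qquad Z=\sum_{j\ge1}b_j^p,\qquad\xi_j=\frac{b_j^p}Z .$$
Since $1/\delta\le Z\le1+1/\delta$ and $p/(1-p)=1/(s-1)+O(\delta)$, we have, as $\delta\to0$,
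$$Z^{\frac p{1-p}}\sim\delta H=o(J),\qquad Z^{\frac1{1-p}}\sim H,\qquad J=o(H),\qquad\max_{j>J}\xi_j=o(1/H).\tag{A.1}$$
Also $J\to\infty$. The letter $\mu$ denotes multi-indices supported in $\{1,\dots,J\}$, while $\alpha$ and $\lambda$ denote multi-indices supported in $\{j>J\}$.

The first lemma quantifies a factorization argument of [8].

**Lemma A.1.** *For each $B>0$ there is $C$ such that, for all small $\delta$ and all $m\ge0$,*
$$\sum_{|\alpha|=m}\Big(B^m\frac{m!}{\alpha!}b^\alpha\Big)^p\le2^{-m/s}e^{CH}.$$

*Proof.* Let $v_j=2Bb_j/\xi_j$ and $T=(2BZ)^{p/(1-p)}$. By (A.1), $v_j^{p/(1-p)}=Tb_j^p\le T/J\le1/2$ for $j>J$. Hölder's inequality bounds the sum by
$$2^{-pm}\Big(\sum_{|\alpha|=m}\frac{m!}{\alpha!}\xi^\alpha\Big)^p\Big(\prod_{j>J}\frac1{1-Tb_j^p}\Big)^{1-p}\le2^{-m/s}e^{2TZ}.$$
Finally, $TZ\lesssim H$. $\square$

We also need a standard coefficient estimate. Let $f$ be holomorphic and bounded by $M$ on $\mathcal E_\varrho$, where $\varrho\ge\varrho_0>1$. For $l\ge1$, its truncated Chebyshev series of degree $l-1$ has uniform error at most $C_0M\varrho^{-l}$, with $C_0=2\varrho_0/(\varrho_0-1)$. By orthogonality, this also bounds its $l$-th Legendre coefficient. Applying this to one variable at a time gives
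$$\Big\|\int fL_\nu\,d\pi\Big\|\le M\prod_{j\in\operatorname{supp}\nu}C_0\varrho_j^{-\nu_j}\tag{A.2}$$
for Hilbert-valued holomorphic $f$ bounded by $M$ on a polyellipse with all $\varrho_j\ge\varrho_0$.

### A.1 Proof of Proposition 2.4

Choose $\eta>0$ with $\sigma_s(Q)+B_0(3\eta)\subset\mathcal D$, and let $\varrho_0=1+\eta/\|b\|_{\ell^1}$. Each point of $\mathcal E_\varrho$ is within distance $\varrho-1$ of $[-1,1]$. Hence (A.2) applies to $G\circ\sigma_s$, with $M=L$ and the norm $\|\cdot\|_t$, whenever $\sum_j(\varrho_j-1)b_j\le3\eta$. Define
$$a_\nu=\inf\Big\{\prod_{j\in\operatorname{supp}\nu}C_0\varrho_j^{-\nu_j}:\ \varrho_j\ge\varrho_0,\ \sum_j(\varrho_j-1)b_j\le2\eta\Big\}>0 .$$
Then $\|g_\nu\|_t\le La_\nu$. Increasing one $\varrho_j$ by $\eta/b_j$ gives $\|g_{\nu+e_j}\|_t\le LC_0\eta^{-1}b_ja_\nu$.

Write $\nu=\mu+\alpha$ and $m=|\alpha|$. Choose $\varrho_j=\varrho_0+\eta\alpha_j/(mb_j)$ on $\operatorname{supp}\alpha$, and $\varrho_j=\varrho_0$ elsewhere. Since $m^m/\alpha^\alpha\le e^mm!/\alpha!$,
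$$a_\nu\le C_0^J\varrho_0^{-|\mu|}\Big(\frac{eC_0}\eta\Big)^m\frac{m!}{\alpha!}b^\alpha .$$
We have $w_\alpha^\theta\le(3^{\theta s})^{pm}$ and $\sum_\mu w_\mu^\theta\varrho_0^{-p|\mu|}=e^{O(J)}$. Lemma A.1 with $B=3^{\theta s}eC_0/\eta$ now gives $\sum_\nu w_\nu^\theta a_\nu^p\le e^{O(H)}$.

In particular $(a_\nu)$ is bounded, and we rescale it so that $a_\nu\le1$. Summability for every $p>1/s$ then follows from the case of small $\delta$. $\square$

### A.2 Proof of Proposition 2.5

Write $A=A(r)$ and $R=2/(\beta r)=\sqrt3A$.

**Step 1: Expansion in the remote variables.** Since $r<r_-$, there is $\eta>0$ with $\sigma_s(Q)+B_0(\eta)+B_J(r)\subset\mathcal D$ for all small $\delta$. Put $\varrho_0=1+\eta/\|b\|_{\ell^1}$. For $z\in B_J(r)$, define
$$f_\mu(z)=\int G\Big(\sum_{j\le J}b_jc_je_j+z\Big)L_\mu(c)\,d\pi(c).$$
By (A.2), $\|f_\mu(z)\|_t\le E_\mu:=LC_0^J\varrho_0^{-|\mu|}$. These numbers satisfy
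$$\sum_\mu E_\mu^p=e^{O(J)}=e^{o(H)}.\tag{A.3}$$
Let $E_\mu y_{\mu,\alpha}$ be the Taylor coefficients of $f_\mu$ at $0$. Parseval's identity on the torus $|z_j|=x_j$ gives
$$\sum_\alpha\|y_{\mu,\alpha}\|_t^2\,x^{2\alpha}\le1\tag{A.4}$$
for every finitely supported nonnegative $x\in B_J(r)$. For $|\alpha|=m$, the choice $x=r\alpha/m$ (or $x=0$ if $m=0$) yields
$$\|y_{\mu,\alpha}\|_t\le(e/r)^m\,m!/\alpha!.\tag{A.5}$$

**Step 2: Random radii.** Let $x_0$ be a maximizer in the definition of $\beta$, and put $\chi=1+x_0^{-2}$. The first-order condition is $\chi\log(1+x_0^2)=2$. It implies
$$\chi x_0=2/\beta,\qquad\chi\log\chi-(\chi-1)\log(\chi-1)=2-2\log x_0.\tag{A.6}$$

For $m\ge1$, draw $k=\lceil\chi m\rceil$ independent indices with law $(\xi_j)$, and let $N_j$ count the occurrences of $j$. For $|\alpha|=m$,
$$\mathbb E\prod_jN_j^{2\alpha_j}\ge\mathbb E\prod_j(N_j)_{\alpha_j}=(k)_m\,\xi^\alpha .$$
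Insert $x_j=rN_j/k$, $j>J$, in (A.4) and take expectations. This gives
$$\sum_{|\alpha|=m}\|y_{\mu,\alpha}\|_t^2\,\xi^\alpha\le\frac{(k/r)^{2m}}{m!\binom km}\le(m+2)^C\,m!\,R^{2m}.\tag{A.7}$$
For the last step, Stirling's formula and (A.6) give $\binom km=(e/x_0)^{2m}(m+2)^{O(1)}$. Hence $k^{2m}/\binom km=m!^2(2/\beta)^{2m}(m+2)^{O(1)}$. The final bound in (A.7) also holds for $m=0$.

**Step 3: Weights for monomials.** Expand $c^\alpha=\sum_\lambda u_{\alpha,\lambda}L_\lambda(c)$, and set $U_\alpha=\sum_\lambda|u_{\alpha,\lambda}|^p$. This quantity is a product over the coordinates. The factor belonging to $j$ equals $1$ if $\alpha_j=0$, equals $3^{-p/2}$ if $\alpha_j=1$, and is always at most $\alpha_j+1$. Thus, for $|\alpha|=m$,
$$U_\alpha\le2^m,\qquad U_\alpha\le3^{-pm/2}V_\alpha,\qquad\text{where }V_\alpha=\prod_{j:\,\alpha_j\ge2}4^{\alpha_j}.$$
For a large constant $C_1$, define
$$D_\alpha=\begin{cases}m!\,R^mV_\alpha b^\alpha,&m\le C_1H,\\[2pt](e/r)^m\dfrac{m!}{\alpha!}b^\alpha,&m>C_1H.\end{cases}$$
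We claim that, uniformly in $G$ and $\mu$, both sums
$$\sum_\alpha U_\alpha D_\alpha^p\qquad\text{and}\qquad\sum_\alpha U_\alpha D_\alpha^{p-2}b^{2\alpha}\|y_{\mu,\alpha}\|_t^2\tag{A.8}$$
are at most $\exp\big((\frac{s-1}sA^{1/(s-1)}+o(1))H\big)$.

*Degrees $m>C_1H$.* By (A.5), each term of the second sum is at most the corresponding term of the first. Apply Lemma A.1 with $B=2^se/r$. If $C_1$ is large enough, these degrees contribute $O(1)$ in total.

*Degrees $1\le m\le C_1H$.* By (A.1), $m\xi_j=o(1)$ uniformly in these $m$ and in $j>J$. Therefore
$$m^m\sum_{|\alpha|=m}V_\alpha^2\xi^\alpha\le\prod_{j>J}\Big(1+m\xi_j+\sum_{a\ge2}(16m\xi_j)^a\Big)\le e^{m+o(H)},$$
and so $\sum_{|\alpha|=m}V_\alpha^2\xi^\alpha\le e^{o(H)}/m!$. Since $b^{p\alpha}=Z^m\xi^\alpha$, the degree-$m$ part of the first sum is at most
$$3^{-pm/2}(m!R^m)^pZ^m\,\frac{e^{o(H)}}{m!}=e^{o(H)}(ZA^p)^m\,m!^{\,p-1}.$$
For the second sum, use $V_\alpha^{p-1}\le1$ and (A.7). Its degree-$m$ part is at most
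$$3^{-pm/2}(m!R^m)^{p-2}Z^m(m+2)^Cm!R^{2m}=e^{o(H)}(ZA^p)^m\,m!^{\,p-1}.$$

Put $X=(ZA^p)^{1/(1-p)}$, so that $X\sim A^{1/(s-1)}H$. Then
$$(ZA^p)^mm!^{\,p-1}=(X^m/m!)^{1-p}\le e^{(1-p)X}.$$
There are $O(H)$ such degrees, and degree zero contributes at most $1$. This proves the claim.

**Step 4: Passage to the Legendre basis.** For small $\delta$ we have $(e/r)\sum_{j>J}b_j<1$. By (A.5), the Taylor series of $f_\mu$ then converges absolutely and uniformly on $\{|z_j|\le b_j,\ j>J\}$. It equals $f_\mu$ at the finitely supported points of this set, and hence on all of it by continuity. Consequently,
$$g_{\mu+\lambda}=E_\mu\sum_\alpha u_{\alpha,\lambda}b^\alpha y_{\mu,\alpha}.$$
Define
$$d_{\mu+\lambda}=E_\mu\Big(\sum_\alpha|u_{\alpha,\lambda}|^pD_\alpha^p\Big)^{1/p}.$$
These numbers do not depend on $G$, and they are positive because $u_{\lambda,\lambda}\ne0$.

As $2-p\ge p$, we have $\sum_\alpha(|u_{\alpha,\lambda}|D_\alpha)^{2-p}\le(d_{\mu+\lambda}/E_\mu)^{2-p}$. The Cauchy–Schwarz inequality therefore gives
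$$d_{\mu+\lambda}^{p-2}\|g_{\mu+\lambda}\|_t^2\le E_\mu^p\sum_\alpha|u_{\alpha,\lambda}|^pD_\alpha^{p-2}b^{2\alpha}\|y_{\mu,\alpha}\|_t^2 .$$
Summing $d_{\mu+\lambda}^p$ and this bound over $\lambda$ produces $E_\mu^p$ times the two sums in (A.8). Summing over $\mu$ with (A.3) completes the proof. $\square$

## B Proof of Lemma 4.3

For $q\le2$, use Parseval's identity. Otherwise, after increasing $q$, assume that it is an even integer.

Let $y\in\mathcal Y$, and let $T$ be a bounded centred $\mathcal Y$-valued random variable. We first recall the proof of the known inequality
$$\|y+T\|_{L^q}^2\le\|y\|^2+(q-1)\|T\|_{L^q}^2;\tag{B.1}$$
see [20] for the scalar case. We may assume $y\neq0$. The positive function $\psi(u)=\mathbb E\|y+uT\|^q$ satisfies $\psi'(0)=0$. By Hölder's inequality, $\psi''\le q(q-1)\psi^{1-2/q}\|T\|_{L^q}^2$. Hence $(\psi^{2/q})''\le2(q-1)\|T\|_{L^q}^2$, and integrating twice gives (B.1).

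Choose $\theta$ with $(q-1)\sum_{l\ge1}(2l+1)^{1-\theta}\le1$. For a finite sum $T=\sum_{l\ge1}y_lL_l$ in one variable, the Cauchy–Schwarz inequality gives
$$(q-1)\|T\|_{L^\infty}^2\le\sum_{l\ge1}(2l+1)^\theta\|y_l\|^2 .$$
With (B.1), this proves the lemma in one variable.

For a polynomial $F=\sum_lF_l(c_1,\dots,c_{d-1})L_l(c_d)$, apply this bound in $c_d$ and then the triangle inequality in $L^{q/2}$. The result is $\|F\|_{L^q}^2\le\sum_l(2l+1)^\theta\|F_l\|_{L^q}^2$. Induction on $d$ proves the lemma for finite sums, and Fatou's lemma gives the general case. $\square$
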